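\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\title{\textbf{A hook-content inequality and application to compound Wishart matrices}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At the identity matrix, Schur and zonal polynomials factor over the contents of a Young diagram.
We show that this factorization persists as an upper bound at every positive definite matrix, with factors given by the $S$-transform of that matrix.
As an application, consider an $n\times n$ complex compound Wishart matrix with a positive definite shape parameter of size $p\ge n$. We bound its tensor moments, and those of its inverse up to order $p-n$, by products over Jucys--Murphy elements.
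For the inverse in the real case we obtain a weaker bound, in which the contents are shifted by two.
\end{abstract}

\tableofcontents

\section{Introduction}

The moments of a Wishart matrix with $p$ degrees of freedom are governed by the products $\prod_{\square\in\lambda}(p+c(\square))$, where $c(\square)$ is the content of a box of a Young diagram $\lambda$.
The reciprocals of these products are the Fourier coefficients of the Weingarten function. At a negative parameter, they give the moments of the inverse Wishart matrix \cite{GLM,M}.

Collins, Matsumoto, and Saad \cite{CMS} consider compound Wishart matrices $W=\Sigma^{1/2}ZBZ^*\Sigma^{1/2}$, where $Z$ is an $n\times p$ Gaussian matrix. These model correlated or weighted samples \cite{BJJNPZ}.
The content product is then replaced by a Schur or zonal polynomial $C_\lambda(B)$, which no longer factors over the boxes.

We ask what is left of the factorization when $B$ is not scalar.
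The answer is that one inequality is left, with no error term.
Let $B$ have eigenvalues $b_1,\dots,b_p>0$, and for $c>-p$ let $T_B(c)$ be the largest solution of
\begin{equation}\label{eq:T}
\sum_{i=1}^p\frac{b_i}{T-cb_i}=1.
\end{equation}
We prove, in the real and complex cases and for every $\lambda$ with at most $p$ rows, that
\begin{equation}\label{eq:main}
C_\lambda(B)\le\prod_{\square\in\lambda}T_B(c(\square)).
\end{equation}
For Schur polynomials this reads $s_\lambda(b_1,\dots,b_p)\le\prod_\square T_B(c(\square))/h(\square)$, where $h(\square)$ is the hook length.
Since $T_{I_p}(c)=p+c$, the hook-content formula is a case of equality.

The same function controls $W^{-1}$. In the complex case, for moments of order at most $p-n$, replacing each factor $p-n-c$ of the inverse Wishart formula by $T_B(-n-c)$ gives an upper bound in the order of Hermitian operators.
In the real case our bound for $W^{-1}$ involves a shift of the contents which may not be optimal.

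Up to normalization, $1/T_B$ is Voiculescu's $S$-transform of $B$, and its role in the limit $p\to\infty$ is known.
Mergny and Potters \cite{MP} treat diagrams with one row. Arizmendi, Fujie, Perales, and Ueda \cite{AFPU} treat one column. Gorin and Sun \cite{GS} treat complex spherical functions with finitely many nonzero exponents.
Equation \eqref{eq:T} also appears in approximations, with error terms, for the mean of a random projection \cite{DLLM}.
At finite $p$, normalized Schur and zonal polynomials of two different diagrams are compared in \cite{CGS,Sr,MN,MS}.
For one row or one column \eqref{eq:main} is elementary, and we claim no novelty there. For general diagrams it is new to our knowledge, as are the bounds for the inverse.

The proof adds one box at a time.
Harish-Chandra's symmetry of spherical functions moves the relevant row to the first position, where we integrate by parts on a sphere.
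A box of negative content requires in addition a growth estimate for the other rows. This comes from a second integration by parts, a variant of the Stein--Haff identity \cite{H}.

A limit of \eqref{eq:main} shows that the formula of Guionnet and Ma\"{\i}da \cite{GM} for spherical integrals is an upper bound in every dimension and for every rank, provided that the matrix which has low rank in their setting is positive semidefinite.

Section \ref{sec:prelim} collects notation and known facts. The inequalities are proved in Section \ref{sec:ineq} and applied to compound Wishart matrices in Section \ref{sec:appl}.

\section{Preliminary}\label{sec:prelim}

\subsection{Notation}

We put $\alpha=1$ in the complex case and $\alpha=2$ in the real case. Accordingly, $U$ denotes a Haar-distributed unitary or orthogonal matrix, and a standard Gaussian matrix has i.i.d.\ $\mathrm N_{\mathbb C}(0,1)$ or $\mathrm N_{\mathbb R}(0,1)$ entries.
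For self-adjoint operators, $A\le A'$ means that $A'-A$ is positive semidefinite.
Throughout, $B$ is a $p\times p$ positive definite matrix with eigenvalues $b_1\ge\dots\ge b_p$.

Let $\lambda$ be a partition of $k=|\lambda|$, of length $\ell(\lambda)$. The content of the box $\square=(i,j)$, in row $i$ and column $j$, is
$$
c(\square)=\alpha(j-1)-(i-1).
$$
Write $f^\lambda$ for the degree of the irreducible character of $S_k$ indexed by $\lambda$.
We define $C_\lambda=\frac{k!}{f^\lambda}s_\lambda$ in the complex case. In the real case $C_\lambda$ is the zonal polynomial $Z_\lambda$ of \cite[VII.2]{Mac}. Both are evaluated at the eigenvalues of a matrix. In both cases
$$
C_\lambda(I_p)=\prod_{\square\in\lambda}(p+c(\square)),\qquad
C_{(1^k)}=k!\,e_k,\qquad
C_{(2)}(B)=(\Tr B)^2+\alpha\Tr B^2,
$$
where $e_k$ is the elementary symmetric polynomial.

\subsection{The function $T_B$}

For $c>-p$, equation \eqref{eq:T} has exactly one solution $T=T_B(c)$ with $T>\max(0,cb_1)$, and it is continuous in $B$. We put
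$$
t_B(c)=\frac{T_B(c)}{p+c}\quad(c>-p),\qquad t_B(-p)=\frac{p}{\Tr B^{-1}}.
$$
Then $t_B(c)=1/S(c/p)$, where $S$ is the $S$-transform of the spectral distribution of $B$.
Equation \eqref{eq:T} implies
\begin{equation}\label{eq:weights}
\sum_{i=1}^p\frac{t_B(c)}{T_B(c)-cb_i}=1,
\end{equation}
and the two equations show that $t_B(c)$ is a weighted mean of the $b_i$.

For $-p<c<0$, the number $\gamma=-c/T_B(c)$ is the positive solution of
\begin{equation}\label{eq:gamma}
\sum_{i=1}^p\frac{\gamma b_i}{1+\gamma b_i}=-c.
\end{equation}
Replacing $(B,\gamma)$ by $(B^{-1},\gamma^{-1})$ turns this sum into $p+c$. Hence
\begin{equation}\label{eq:dual}
t_{B^{-1}}(c)=\frac1{t_B(-p-c)}\qquad(-p\le c\le0),
\end{equation}
where the two endpoints follow from $t_B(0)=p^{-1}\Tr B$.

\subsection{Spherical functions}

For a positive definite matrix $X$, let $\xi_m(X)$ be the ratio of its leading principal minors of orders $m$ and $m-1$. For $s\in\mathbb R^p$, the \emph{spherical function} is
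$$
\varphi_s(B)=E\Big[\prod_{m=1}^p\xi_m(U^*BU)^{s_m}\Big].
$$
It is smooth and positive, and we also regard it as a function of the eigenvalues.
An index shorter than the size of the matrix is completed by zeros on the right. We write $\bm e_m$ for the $m$-th unit vector.
Adding $1$ to every $s_m$ multiplies $\varphi_s(B)$ by $\det B$.

\begin{prop}[{\cite[Chapters VII, XI, XIV]{FK}}]\label{prop:spherical}
\leavevmode
\begin{enumerate}
\item $\varphi_s(B)$ is a symmetric function of the $p$ numbers $s_m-m/\alpha$.
\item $\varphi_{(s_1,\dots,s_p)}(B^{-1})=\varphi_{(-s_p,\dots,-s_1)}(B)$.
\item $\varphi_\lambda(B)=C_\lambda(B)/C_\lambda(I_p)$ for every partition with $\ell(\lambda)\le p$.
\end{enumerate}
\end{prop}

We will use the usual recursion in the dimension. Take $B$ diagonal, let $u$ be the first column of $U$, and put $\xi=u^*Bu$ and $w_i=b_i|u_i|^2/\xi$.
The Schur complement of the first entry of $U^*BU$ has as eigenvalues the nonzero eigenvalues $y_1\ge\dots\ge y_{p-1}$ of $B-\xi^{-1}Buu^*B$. They satisfy $b_{a+1}\le y_a\le b_a$ and
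\begin{equation}\label{eq:secular}
\prod_{a=1}^{p-1}(z-y_a)=\prod_{i=1}^p(z-b_i)\cdot\sum_{i=1}^p\frac{w_i}{z-b_i}.
\end{equation}
Conditioning on $u$ gives
\begin{equation}\label{eq:recursion}
\varphi_{(r,s')}(B)=E[\xi^{r}\varphi_{s'}(y)]\qquad(r\in\mathbb R,\ s'\in\mathbb R^{p-1}).
\end{equation}

The link with compound Wishart matrices is the following consequence of Bartlett's decomposition.

\begin{prop}\label{prop:bartlett}
Let $Y$ be a $d\times d$ positive definite matrix and $Z$ an $N\times d$ standard Gaussian matrix, with $N\le d$. Put $g_m=(d-m+1)/\alpha$. If $s\in\mathbb R^N$ and $s_m>-g_m$ for all $m$, then
$$
E[\varphi_s(ZYZ^*)]=\varphi_s(Y)\prod_{m=1}^N\alpha^{s_m}\frac{\Gamma(g_m+s_m)}{\Gamma(g_m)}.
$$
\end{prop}

\begin{proof}
By conjugacy invariance, the left-hand side equals $E\prod_m\xi_m(ZYZ^*)^{s_m}$.
Write $Z=\Lambda V$, where $\Lambda$ is lower triangular with positive diagonal and $V$ has orthonormal rows.
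Then $V$ is uniformly distributed and independent of $\Lambda$, and the $\Lambda_{mm}^2$ are independent gamma variables of shape $g_m$ and scale $\alpha$.
Finally, $\xi_m(ZYZ^*)=\Lambda_{mm}^2\,\xi_m(VYV^*)$.
\end{proof}

\section{Inequalities for invariant matrices}\label{sec:ineq}

\subsection{Raising one exponent}

\begin{thm}\label{thm:step}
Let $s\in[0,\infty)^p$ and $1\le m\le p$. Put
$$
c=\alpha s_m-m+1,\qquad
s'=\big(s_1+\tfrac1\alpha,\dots,s_{m-1}+\tfrac1\alpha,\ s_{m+1},\dots,s_p\big).
$$
\begin{enumerate}
\item We have $\varphi_{s+\bm e_m}(B)\le t_B(c+\alpha)\,\varphi_s(B)$.
\item Suppose that $s_m\ge1$ and that, for some $N\ge0$, the first $N$ entries of $s'$ are at least $1$ and the others vanish. Then $\varphi_{s+\bm e_m}(B)\le t_B(c)\,\varphi_s(B)$.
\end{enumerate}
\end{thm}

The proof rests on four lemmas. The first one reduces it to a monotonicity property.

\begin{lem}\label{lem:sphere}
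Suppose that $p\ge2$ and $b_1>\dots>b_p$. Let $c>-p$, $T=T_B(c)$, and $s'\in\mathbb R^{p-1}$. If
$$
G(y)=\varphi_{s'}(y)\prod_{a=1}^{p-1}(T-cy_a)^{-1}
$$
is nondecreasing in each variable on $\prod_a[b_{a+1},b_a]$, then
$$
\varphi_{(c/\alpha+1,\,s')}(B)\le t_B(c)\,\varphi_{(c/\alpha,\,s')}(B).
$$
\end{lem}

\begin{proof}
Take $B$ diagonal. The function $f(x)=x/(T-cx)$ is increasing on $[b_p,b_1]$, and $D=f(B)$ satisfies $\Tr D=1$ and $cBD=TD-B$.
On the unit sphere, put $\eta=u^*Du$ and consider the tangent vector field $v(u)=Du-\eta u$. The ambient space has real dimension $2p/\alpha$, so
$$
\Div v=\tfrac2\alpha(1-p\eta),\qquad
c\,\partial_v\xi=2c(u^*BDu-\eta\xi)=2(T\eta-\xi-c\eta\xi).
$$
Therefore
\begin{equation}\label{eq:div}
\Div(\xi^{c/\alpha}v)=\frac{2(p+c)}\alpha\,\xi^{c/\alpha}\,\frac\eta\xi\,\big(t_B(c)-\xi\big).
\end{equation}
By \eqref{eq:secular}, $\prod_a(T-cy_a)=\frac\eta\xi\prod_i(T-cb_i)$. Thus $G(y)\eta/\xi$ is a positive constant times $\varphi_{s'}(y)$. In particular, $G(y)$ is a smooth function of $u$.

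Next we show that $\partial_vG\le0$. The flow of $v$ is $e^{\tau D}u/\|e^{\tau D}u\|$. If no coordinate of $u$ vanishes, then along the flow the $y_a$ are the simple roots of $\sum_iw_ie^{2\tau f(b_i)}/(y-b_i)$.
Differentiating at $\tau=0$ and using $\sum_iw_i/(y_a-b_i)=0$, we find
$$
\partial_vy_a\cdot\sum_i\frac{w_i}{(y_a-b_i)^2}
=2\sum_iw_i\frac{f(b_i)-f(y_a)}{y_a-b_i}\le0.
$$
Hence $\partial_vG\le0$ almost everywhere.

The divergence of $G\,\xi^{c/\alpha}v$ has mean zero. So \eqref{eq:div} gives
$E[\xi^{c/\alpha}\varphi_{s'}(y)(t_B(c)-\xi)]\ge0$, and \eqref{eq:recursion} completes the proof.
\end{proof}

For an $N\times N$ positive definite matrix $W$ and $s\in\mathbb R^N$, let $\Theta_s(W)$ be the gradient of $\log\varphi_s$ at $W$, so that $d\log\varphi_s=\Tr(\Theta_s\,dW)$. It commutes with $W$ because $\varphi_s$ is conjugacy invariant.

\begin{lem}\label{lem:convex}
We have $(\min_ms_m)W^{-1}\le\Theta_s(W)\le(\max_ms_m)W^{-1}$. In particular, if all $s_m\ge0$, then $\varphi_s$ is nondecreasing in each eigenvalue.
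If all $s_m\ge1$, then $x\mapsto\varphi_s(W+x\zeta\zeta^*)$ is convex on $[0,\infty)$ for every vector $\zeta$.
\end{lem}

\begin{proof}
It suffices to prove the gradient bounds and the convexity for $F=\prod_m\xi_m^{s_m}$, and then to average over $U$.
Let $M_m$ be the inverse of the leading $m\times m$ block of $W$, completed by zeros, and let $M_0=0$.
The gradient of $\log\xi_m$ is $M_m-M_{m-1}$, which is positive semidefinite by the block inversion formula. These matrices sum to $W^{-1}$, and the bounds follow.

Now let all $s_m\ge1$, and put
$$
\pi_m=\zeta^*M_m\zeta,\qquad \sigma_m=\sum_{l\le m}s_l(\pi_l-\pi_{l-1})\ge\pi_m.
$$
In the direction $\zeta\zeta^*$ we have $(\log F)'=\sigma_N$ and $(\log F)''=-\sum_ms_m(\pi_m^2-\pi_{m-1}^2)$. Since
$$
\sigma_N^2=\sum_ms_m(\pi_m-\pi_{m-1})(\sigma_m+\sigma_{m-1})\ge\sum_ms_m(\pi_m^2-\pi_{m-1}^2),
$$
we get $F''\ge0$ at every $W$.
\end{proof}

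\begin{lem}\label{lem:gauss}
Let $W=ZYZ^*$ be as in Proposition \ref{prop:bartlett}. For $\gamma>0$, put $Q=\gamma Y(I+\gamma Y)^{-1}$ and $\delta=N-\Tr Q$.
\begin{enumerate}
\item If $\delta\ge\alpha$ and $s\in[1,\infty)^N$, then $E[\varphi_s(W)\Tr\Theta_s(W)]\ge\gamma\,E[\varphi_s(W)]$.
\item In the complex case, if $\delta=0$, then $E[\Tr W^{-1}]\le\gamma$, and the inequality is strict unless $Y$ is scalar.
\end{enumerate}
\end{lem}

\begin{proof}
We treat both parts together, taking $s=0$ in part 2.
In both parts $\varphi_s(W)\Tr W^{-1}$ is integrable. In part 1 it has polynomial growth, because $\varphi_s(W)/\det W$ is bounded by a nonnegative power of $\|W\|$. In part 2, $\delta=0$ forces $d>N$, and Proposition \ref{prop:bartlett} applies to $\Tr W^{-1}=N\varphi_{-\bm e_N}(W)$.

The $d\times N$ matrix $X=Y^{1/2}Z^*$ has density $g$ proportional to $\exp(-\frac1\alpha\Tr X^*Y^{-1}X)$, and $W=X^*X$. Put
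$$
V=XW^{-1/2},\quad P=VV^*,\quad K=V^*QV,\quad L=V^*Q(I-P)QV,
$$
and $\rho=\Tr((I-Q)P)$. Since $0<Q<I$, the function $\rho$ is bounded below by a positive constant, and
\begin{equation}\label{eq:KL}
0\le K\le I,\qquad 0\le L\le K-K^2,\qquad \rho-\delta=\Tr(Q(I-P))\ge0.
\end{equation}

Consider the vector field $v(X)=QXW^{-1}$. Its differential is
$$
H\longmapsto Q(I-P)HW^{-1}-QXW^{-1}H^*XW^{-1}.
$$
As a real linear map, $H\mapsto QXW^{-1}H^*XW^{-1}$ has trace $\Tr(KW^{-1})$ in the real case. In the complex case it is antilinear and has trace $0$. Hence
$$
\Div v=\tfrac2\alpha\big[(\rho-\delta)\Tr W^{-1}-(\alpha-1)\Tr(KW^{-1})\big].
$$
Moreover $Y^{-1}Q=\gamma(I-Q)$. The derivative $\partial_vW$ is $W^{1/2}KW^{-1/2}$ plus its adjoint, and $\partial_vP$ is $(I-P)QXW^{-2}X^*$ plus its adjoint. These three facts give
$$
\partial_v\log g=-\tfrac2\alpha\gamma\rho,\qquad
\partial_v\log\varphi_s(W)=2\Tr(K\Theta_s),\qquad
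\partial_v\rho=-2\Tr(LW^{-1}).
$$
Integrating the divergence of $g\,\varphi_s(W)\,v/\rho$, we obtain
\begin{equation}\label{eq:stein}
\gamma\,E[\varphi_s(W)]=E[\varphi_s(W)\,\Psi],
\end{equation}
where
$$
\Psi=\frac{(\rho-\delta)\Tr W^{-1}-(\alpha-1)\Tr(KW^{-1})+\alpha\Tr(K\Theta_s)}{\rho}+\frac{\alpha\Tr(LW^{-1})}{\rho^2}.
$$

To justify this near $\det W=0$, first multiply the field by $e^{-h\Tr W^{-1}}$ with $h>0$. It then extends to a $C^1$ field with Gaussian decay.
The extra term is at most a constant times
$$
\varphi_s(W)\Tr W^{-1}\cdot(h\Tr W^{-1})e^{-h\Tr W^{-1}},
$$
and $|\Psi|$ is at most a constant times $\Tr W^{-1}$ by Lemma \ref{lem:convex}. So \eqref{eq:stein} follows by dominated convergence as $h\to0$.

In part 1, write $\Theta_s=W^{-1}+\Theta'$, where $\Theta'\ge0$ by Lemma \ref{lem:convex}. Then
$$
\rho\Psi=(\rho-\delta)\Tr W^{-1}+\Tr\big((K+\tfrac\alpha\rho L)W^{-1}\big)+\alpha\Tr(K\Theta').
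$$
By \eqref{eq:KL}, $\rho\ge\delta\ge\alpha\ge1$ and $K+\frac\alpha\rho L\le2K-K^2\le I$. Thus
$$
\rho\Psi\le(\rho-\delta+1)\Tr W^{-1}+\alpha\Tr\Theta'\le\rho\Tr\Theta_s,
$$
and \eqref{eq:stein} gives the claim.

In part 2, \eqref{eq:stein} reads $\gamma=E[\Tr W^{-1}]+E[\rho^{-2}\Tr(LW^{-1})]$.
The last term is nonnegative. It vanishes only if the range of $X$ is almost surely invariant under $Q$. Since $N<d$, this forces $Q$, and hence $Y$, to be scalar.
\end{proof}

\begin{lem}\label{lem:growth}
Let $1\le N\le d$, $s\in[1,\infty)^N$, and $\gamma>0$. If $y_1,\dots,y_{d-1}>0$ satisfy
$$
\sum_{i=1}^{d-1}\frac{\gamma y_i}{1+\gamma y_i}\le N-\alpha,
$$
then $\varphi_s(y_1,\dots,y_{d-1},x)/(1+\gamma x)$ is nondecreasing in $x>0$.
\end{lem}

\begin{proof}
If $N=d$, then $\varphi_s/x$ is nondecreasing by Lemma \ref{lem:convex}, applied with every exponent lowered by $1$. The function $x/(1+\gamma x)$ is increasing, so the claim follows.

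Let $N<d$. Put $Y=\diag(y_1,\dots,y_{d-1})$ and $W=ZYZ^*$, and let $\zeta$ be an independent standard Gaussian vector of dimension $N$.
By Proposition \ref{prop:bartlett}, $\varphi_s(y_1,\dots,y_{d-1},x)$ is a positive constant times
$$
F(x)=E[\varphi_s(W+x\zeta\zeta^*)].
$$
The integrand is convex in $x$ by Lemma \ref{lem:convex}. Its tangent at $0$ and Lemma \ref{lem:gauss}(1) give
$$
F(x)\ge F(0)+x\,E[\varphi_s(W)\Tr\Theta_s(W)]\ge(1+\gamma x)F(0).
$$
Fix $x_0>0$ and put $r=F(x_0)/(1+\gamma x_0)$, so that $r\ge F(0)$.
The convex function $F(x)-r(1+\gamma x)$ is nonpositive at $0$ and vanishes at $x_0$. It is therefore nonnegative for $x\ge x_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:step}]
The case $p=1$ is trivial, and by continuity we may assume that the $b_i$ are distinct. Note that $c>-p$. Proposition \ref{prop:spherical}(1) gives
$$
\varphi_s=\varphi_{(c/\alpha,\,s')},\qquad\varphi_{s+\bm e_m}=\varphi_{(c/\alpha+1,\,s')},
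$$
and $\varphi_{s'}$ is nondecreasing by Lemma \ref{lem:convex}.

For part 1, multiply both functions by $\det B$. This replaces $c$ by $\tilde c=c+\alpha$ and $\varphi_{s'}(y)$ by $\varphi_{s'}(y)\prod_ay_a$.
Since $x/(T_B(\tilde c)-\tilde cx)$ is increasing on $[b_p,b_1]$, Lemma \ref{lem:sphere} applies with $\tilde c$.

For part 2, we check the hypothesis of Lemma \ref{lem:sphere} with $c$ itself. It is clear if $c\ge0$.
If $c<0$, put $\gamma=-c/T_B(c)$, so that $G$ is proportional to $\varphi_{s'}(y)/\prod_a(1+\gamma y_a)$.
The first $m-1$ entries of $s'$ are nonzero, so $N\ge m-1$. Using $y_i\le b_i$ and \eqref{eq:gamma}, we get for each $a$
$$
\sum_{i\ne a}\frac{\gamma y_i}{1+\gamma y_i}\le-c=m-1-\alpha s_m\le N-\alpha.
$$
By Lemma \ref{lem:growth} with $d=p-1$, the function $G$ is nondecreasing in $y_a$.
\end{proof}

\subsection{The hook-content inequality}

\begin{thm}\label{thm:main}
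In the real and complex cases, for every $p\times p$ positive definite matrix $B$ and every partition with $\ell(\lambda)\le p$,
$$
C_\lambda(B)\le\prod_{\square\in\lambda}T_B(c(\square)).
$$
If $|\lambda|\ge2$, equality holds if and only if $B$ is scalar.
\end{thm}

\begin{proof}
We build $\lambda$ through a chain of partitions, starting with the whole first column, and show that each step satisfies
\begin{equation}\label{eq:box}
C_{\mu\cup\square}(B)\le T_B(c(\square))\,C_\mu(B).
\end{equation}
If $\square=(i,j)$ with $j\ge2$, then $\mu_i=j-1\ge1$. Theorem \ref{thm:step}(2) applies with $s=\mu$, $m=i$, and $N=\ell(\lambda)-1$. Together with Proposition \ref{prop:spherical}(3), it gives \eqref{eq:box}.

For the first box, \eqref{eq:box} is the equality $\Tr B=T_B(0)$. For the rest of the first column we must show
\begin{equation}\label{eq:column}
(r+1)\frac{e_{r+1}(B)}{e_r(B)}\le T_B(-r)\qquad(1\le r<p).
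\end{equation}
Let $e_r^{(i)}$ be the elementary symmetric polynomial with $b_i$ omitted. Put
$$
\gamma_i=\frac{e_{r-1}^{(i)}}{e_r^{(i)}},\qquad\gamma=\frac r{T_B(-r)},\qquad
\pi_i=\frac{\gamma_ib_i}{1+\gamma_ib_i}=\frac{b_ie_{r-1}^{(i)}}{e_r},\qquad
\nu_i=\frac{\gamma b_i}{1+\gamma b_i}.
$$
Then $\sum_i\pi_i=\sum_i\nu_i=r$, and the two sides of \eqref{eq:column} are $\sum_ib_i(1-\pi_i)$ and $\sum_ib_i(1-\nu_i)$.
By Newton's inequalities, $e_{r-1}/e_r$ is nonincreasing in each variable, so $\gamma_1\ge\dots\ge\gamma_p$.
Hence the sequence $\pi_i-\nu_i$ is first nonnegative and then nonpositive, with sum zero. It follows that $\sum_ib_i(\pi_i-\nu_i)\ge0$, which is \eqref{eq:column}.

Equality for scalar $B$ is clear. Conversely, the second box of the chain has content $c\in\{-1,\alpha\}$, and for this box \eqref{eq:box} reads
$$
\Tr B+c\,\frac{\Tr B^2}{\Tr B}\le T_B(c).
$$
This is Jensen's inequality applied to \eqref{eq:T}, with weights $b_i/\Tr B$ and the strictly convex function $1/(T-cx)$. It is strict unless $B$ is scalar.
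\end{proof}

\begin{example}
For $B=\diag(2,1)$ we have $T_B(-1)=\sqrt2$, $T_B(0)=3$, and $T_B(1)=3+\sqrt3$.
In the complex case, the partitions $(1,1)$, $(2)$, and $(2,1)$ give $4\le4.24\ldots$, $14\le14.19\ldots$, and $18\le20.07\ldots$, respectively.
\end{example}

\subsection{Shifted diagrams}

For inverse moments we need indices $(0^q,\lambda)$, in which the partition is preceded by $q$ zeros. From now on we put
$$
\varepsilon=0\ \text{ in the complex case},\qquad\varepsilon=2\ \text{ in the real case}.
$$

\begin{thm}\label{thm:shift}
Let $q\ge0$ be an integer and $\ell(\lambda)\le p-q$. Then
$$
\varphi_{(0^q,\lambda)}(B)\le\prod_{\square\in\lambda}t_B(c(\square)-q+\varepsilon).
$$
In the complex case, if $q\ge1$ and $|\lambda|\ge1$, equality holds if and only if $B$ is scalar.
\end{thm}

\begin{proof}
Adding the box $\square=(i,j)$ raises the exponent in position $m=q+i$ from $j-1$ to $j$. The number $c$ of Theorem \ref{thm:step} is then $c(\square)-q$.
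Part 1 of that theorem settles the real case.

In the complex case, Theorem \ref{thm:main} covers $q=0$, so let $q\ge1$ and $\ell=\ell(\lambda)\ge1$. Put $m=q+\ell$. We first claim that
\begin{equation}\label{eq:first}
\varphi_{\bm e_m}(B)\le t_B(1-m),
\end{equation}
with strict inequality unless $B$ is scalar.
Apply Lemma \ref{lem:gauss}(2) with $Y=B^{-1}$, $N=p-m+1$, and $\gamma=N/T_Y(-N)$; here $\delta=0$ by \eqref{eq:gamma}.
Propositions \ref{prop:spherical} and \ref{prop:bartlett} and equation \eqref{eq:dual} give
$$
E[\Tr W^{-1}]=\frac N{m-1}\varphi_{-\bm e_N}(Y)=\frac N{m-1}\varphi_{\bm e_m}(B),\qquad
\gamma=\frac N{m-1}t_B(1-m).
$$
This proves the claim.

By Proposition \ref{prop:spherical}(1), $\varphi_{(0^q,1^\ell)}=\varphi_{\ell\bm e_m}$.
Theorem \ref{thm:step}(2) applies to $s=r\bm e_m$ for $1\le r<\ell$, because then $s'=(1^{m-1},0,\dots,0)$. Together with \eqref{eq:first}, it yields
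$$
\varphi_{(0^q,1^\ell)}(B)\le\prod_{r=0}^{\ell-1}t_B(r+1-m)=\prod_{i=1}^\ell t_B(1-i-q),
$$
strictly unless $B$ is scalar. This is the required bound for the first column.

For each later box, the exponent to be raised is at least $1$. Since $\alpha=1$, the first $q+\ell-1$ entries of $s'$ are at least $1$, and the others vanish. So Theorem \ref{thm:step}(2) applies again.
\end{proof}

\subsection{Spherical integrals}

Let $H$ be a $p\times p$ self-adjoint matrix with eigenvalues $h_i$. For $x>0$, its $R$-transform is $R_H(x)=z-1/x$, where $z>\max_ih_i$ solves $\frac1p\sum_i(z-h_i)^{-1}=x$. It is a bounded continuous function.

\begin{cor}
If $A$ is positive semidefinite with eigenvalues $a_1\ge\dots\ge a_p$, then
$$
\log E\Big[\exp\Big(\frac p\alpha\Tr(AU^*HU)\Big)\Big]\le\frac p\alpha\sum_{i=1}^p\int_0^{a_i}R_H(x)\,dx.
$$
\end{cor}

\begin{proof}
Take $A$ diagonal, $B=I+H/M$, and $\lambda_i=\lfloor pMa_i/\alpha\rfloor$, and let $M\to\infty$.
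Theorem \ref{thm:main} says that $\log\varphi_\lambda(B)\le\sum_\square\log t_B(c(\square))$.
We have $\xi_m(U^*BU)=1+(U^*HU)_{mm}/M+O(M^{-2})$ uniformly in $U$, so $\log\varphi_\lambda(B)$ tends to the left-hand side of the claim.

Write $t_B(c)=1+r/M$, so that $|r|\le\|H\|$.
At most $p^2$ boxes have $c\le0$, and they contribute $O(1/M)$.
For $c>0$, equation \eqref{eq:weights} says precisely that $r=R_H\big(\frac{c}{p(M+r)}\big)$.
Up to $o(1)$, the sum over row $i$ is therefore a Riemann sum for $\frac p\alpha\int_0^{a_i}R_H$.
\end{proof}

The right-hand side is the large $p$ equivalent found in \cite{GM,CS} for $A$ of small rank and small norm.

\section{Application to statistics}\label{sec:appl}

Let $n\le p$ and put $q=p-n$. Let $Z$ be an $n\times p$ standard Gaussian matrix and $\Sigma$ an $n\times n$ positive definite matrix. We consider
$$
W_0=ZBZ^*,\qquad W=\Sigma^{1/2}W_0\Sigma^{1/2}.
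$$
The matrix $W_0$ is conjugacy invariant. By \cite[Theorems 3.1 and 3.3]{CMS}, the joint moments of the entries of $W^{\pm1}$ are therefore determined by $\Sigma$ and the numbers $E[\varphi_\lambda(W_0^{\pm1})]$ with $\ell(\lambda)\le n$.
Propositions \ref{prop:spherical} and \ref{prop:bartlett} give
\begin{equation}\label{eq:positive}
E[\varphi_\lambda(W_0)]=C_\lambda(B)
\end{equation}
and, when $\alpha\lambda_1\le q$,
\begin{equation}\label{eq:a}
a_\lambda(B):=E[\varphi_\lambda(W_0^{-1})]
=\varphi_{(0^q,\lambda)}(B^{-1})\prod_{\square\in\lambda}\frac1{q+1-\alpha-c(\square)}.
\end{equation}
The last product is $a_\lambda(I_p)$. Up to the sign $(-1)^{|\lambda|}$, it is the Fourier coefficient of the Weingarten function that appears in \cite{GLM,M}.

\subsection{Two-sided bounds for the inverse}

\begin{thm}\label{thm:inverse}
If $\ell(\lambda)\le n$ and $\alpha\lambda_1\le q$, then
$$
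\prod_{(i,j)\in\lambda}\frac1{t_B(-n+i+\varepsilon)}
\le\frac{a_\lambda(B)}{a_\lambda(I_p)}
\le\prod_{\square\in\lambda}\frac1{t_B(-n-c(\square)-\varepsilon)}.
$$
In the complex case with $|\lambda|\ge1$, the upper bound is attained if and only if $B$ is scalar.
\end{thm}

\begin{proof}
The hypotheses give $-p\le c(\square)-q+\varepsilon\le0$. The upper bound and its equality case thus follow from \eqref{eq:a}, Theorem \ref{thm:shift} for $B^{-1}$, and \eqref{eq:dual}.

For the lower bound, the function $\prod_ix_i^{-\lambda_i}$ is convex for $x_i>0$, so
$$
\frac{a_\lambda(B)}{a_\lambda(I_p)}=E\Big[\prod_{i=1}^n\xi_{n+1-i}(U^*BU)^{-\lambda_i}\Big]
\ge\prod_{i=1}^n\varphi_{\bm e_{n+1-i}}(B)^{-\lambda_i}.
$$
Theorem \ref{thm:shift} for a single box gives $\varphi_{\bm e_{n+1-i}}(B)\le t_B(-n+i+\varepsilon)$.
\end{proof}

\begin{remark}
The two bounds agree asymptotically. Fix $\lambda$, let $p\to\infty$ with $n/p\to r\in(0,1)$, and suppose that the spectral distribution of $B$ converges weakly to a probability measure $\mu$ on $(0,\infty)$.
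The summand in \eqref{eq:gamma} is bounded and continuous in $b_i$, so both bounds tend to $S_\mu(-r)^{|\lambda|}$. No assumption on the extreme eigenvalues of $B$ is needed.
\end{remark}

\subsection{Moments of compound Wishart matrices}

\subsubsection{Complex case}

Let $S_k$ act on $(\mathbb C^n)^{\otimes k}$ by permuting the factors, and let $J_r=\sum_{l<r}(l\ r)$, $1\le r\le k$, be the Jucys--Murphy elements.
They are commuting Hermitian operators. A symmetric function of them acts on the isotypic component of $\lambda$ as its value at the contents of $\lambda$ \cite{J}.

\begin{thm}
Let $W$ be a complex compound Wishart matrix as above, with $B$ positive definite and $n\le p$. For every $k\ge1$,
$$
E[W^{\otimes k}]\le\Sigma^{\otimes k}\prod_{r=1}^kT_B(J_r).
$$
If $1\le k\le p-n$, then
$$
E[(W^{-1})^{\otimes k}]\le(\Sigma^{-1})^{\otimes k}\prod_{r=1}^kT_B(-n-J_r)^{-1},
$$
with equality if and only if $B$ is scalar.
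\end{thm}

\begin{proof}
Tensor powers of $\Sigma^{\pm1/2}$ commute with $S_k$, so we may assume $\Sigma=I_n$.
For $k\le q$, the function $(\Tr W_0^{-1})^k$ is integrable by \eqref{eq:a}, being a linear combination of the $\varphi_\lambda(W_0^{-1})$.

The operators $E[(W_0^{\pm1})^{\otimes k}]$ commute with $S_k$ and with the unitary group. By Schur--Weyl duality they are scalar on the isotypic component of each $\lambda\vdash k$ with $\ell(\lambda)\le n$.
Taking traces shows that the scalars are $E[s_\lambda(W_0^{\pm1})]/s_\lambda(I_n)$, that is, $C_\lambda(B)$ and $a_\lambda(B)$.
Now apply Theorems \ref{thm:main} and \ref{thm:inverse}, noting that $(q-c)\,t_B(-n-c)=T_B(-n-c)$.
\end{proof}

\begin{example}
For $x\in\mathbb C^n$ and $k\le p-n$, testing on $x^{\otimes k}$ gives
$$
E[(x^*W^{-1}x)^k]\le\frac{(x^*\Sigma^{-1}x)^k}{T_B(-n)\,T_B(-n-1)\cdots T_B(-n-k+1)}.
$$
For $n=k=1$, $p=2$, and $\Sigma=1$, this is the inequality between the logarithmic and geometric means:
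$$
E[W^{-1}]=\frac{\log b_1-\log b_2}{b_1-b_2}\le\frac1{\sqrt{b_1b_2}}.
$$
\end{example}

\begin{remark}
In the last case, the formula of \cite[\S4.2]{CMS} gives the value $\frac12(b_1^{-1}+b_2^{-1})$, which is too large when $b_1\ne b_2$.
Its derivation uses the rule $(GBG^*)^{-1}=(G^-)^*B^-G^-$ for pseudo-inverses, which fails in general for $p>n$. We have not used that subsection.
\end{remark}

\subsubsection{Real case}

\begin{thm}
Let $W$ be a real compound Wishart matrix as above, with $B$ positive definite and $n\le p$, and let $A$ be an $n\times n$ positive semidefinite matrix. For every $k\ge1$,
$$
E[(\Tr AW)^k]\le\frac{2^kk!}{(2k)!}\sum_\lambda f^{2\lambda}\,C_\lambda(A\Sigma)\prod_{\square\in\lambda}T_B(c(\square)).
$$
If $2k\le p-n$, then
$$
E[(\Tr AW^{-1})^k]\le\frac{2^kk!}{(2k)!}\sum_\lambda
\frac{f^{2\lambda}\,C_\lambda(A\Sigma^{-1})}{\prod_{\square\in\lambda}(q-1-c(\square))\,t_B(-n-c(\square)-2)}.
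$$
The sums run over $\lambda\vdash k$ with $\ell(\lambda)\le n$, and $2\lambda=(2\lambda_1,2\lambda_2,\dots)$. Both bounds are attained when $B$ is scalar.
\end{thm}

\begin{proof}
We use two identities from \cite[VII.2--3]{Mac}, in which $A'$ and $X$ are $n\times n$ symmetric matrices:
$$
(\Tr X)^k=\frac{2^kk!}{(2k)!}\sum_\lambda f^{2\lambda}C_\lambda(X),\qquad
E[C_\lambda(A'UXU^*)]=\frac{C_\lambda(A')\,C_\lambda(X)}{C_\lambda(I_n)}.
$$
The second one, with \eqref{eq:positive} and \eqref{eq:a}, gives
$$
E[C_\lambda(AW)]=C_\lambda(B)\,C_\lambda(A\Sigma),\qquad
E[C_\lambda(AW^{-1})]=a_\lambda(B)\,C_\lambda(A\Sigma^{-1}).
$$
Since $C_\lambda(A\Sigma^{\pm1})\ge0$, we may apply Theorems \ref{thm:main} and \ref{thm:inverse} term by term in the first identity.
\end{proof}

\begin{remark}
Some shift is unavoidable in the real upper bound of Theorem \ref{thm:inverse}. Take $n=1$, $\lambda=(1)$, and $B=\diag(1,1,\tau)$ with $\tau\to0$.
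Then $a_\lambda(B)\to\infty$, while $t_B(-1-\varepsilon')$ has a positive limit for every $\varepsilon'<1$.
Thus $\varepsilon=2$ cannot be replaced by a number smaller than $1$.
We do not know whether it can be replaced by $1$, nor whether Theorem \ref{thm:main} holds for Jack polynomials with an arbitrary parameter $\alpha>0$.
\end{remark}

\end{document}
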